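# The Average Strategy of Counterfactual Regret Minimization Can Be Strictly Dominated: Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual Regret Minimization (CFR) avoids strictly dominated actions at information sets that are reached often enough, and this has been offered as a reason for its success outside two-player zero-sum games. We show that its output, the average strategy, can nevertheless be a strictly dominated strategy, and we determine by how much. Our results concern standard CFR, with simultaneous updates, in perfect-recall games with utilities in $[0,1]$. For every $\varepsilon>0$, we construct a two-player non-zero-sum game in which a pure strategy guarantees $3/4-\varepsilon$, while every sufficiently late output earns at most $1/2+\varepsilon$ against every opponent. No game sustains a domination margin above $1/4$. Over infinitely many stopping times, the worst-case margin rises to exactly the real root of $m^3+3m=1$, about $0.3222$.

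## 1 Introduction

Counterfactual Regret Minimization (CFR) (Zinkevich et al. 2008) generates a sequence of strategy profiles and returns their average. In two-player zero-sum games, this average is an approximate Nash equilibrium. For other games, Gibson (n.d.) proposed judging CFR by whether it avoids domination. He showed that iteratively strictly dominated *actions* vanish from the average profile under a reach condition. For strictly dominated *strategies*, he obtained a statement about regrets and left the corresponding guarantee for the average unproved. Gibson (2013) developed this theory further, and the conclusion is sometimes summarized as CFR avoiding both kinds of domination (Ganzfried 2019).

Low regret alone is known to permit dominated play (Viossat and Zapechelnyuk 2013; Gibson 2013; Piliouras et al. 2026), but those examples are not runs of CFR. The closest quantitative results concern fictitious play. In two-player games, its average is asymptotically a $1/2$-Nash equilibrium (Conitzer 2009), and this constant is tight (Goldberg et al. 2013). A large Nash gap, however, only says that a strategy does poorly against one opponent. Domination requires a single alternative to do better against all opponents.

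In this paper, we show that the missing guarantee is false and find the bounds that replace it. In two-player non-zero-sum games, CFR's output can be dominated by almost $1/4$ of the utility range at all large times, and by almost $0.3222$ infinitely often. In both examples, the output also puts probability close to one on strictly dominated pure strategies. We prove matching upper bounds for perfect-recall games with any number of players.

Our upper bounds start from Conitzer's idea of viewing the average as a mixture of outdated best responses. Our examples use a cycle in the style of Shapley (1964), with slowly growing phases as in Goldberg et al. (2013). We attach to this cycle payoff tables that make the upper bounds tight.

## 2 Background

All games are finite, have perfect recall, and have utilities $u_i\in[0,1]$. Let $A(I)$ be the set of actions at an information set $I$ of player $i$, and let $\pi_i^\sigma(I)$ be the product of that player's own action probabilities on the way to $I$. The **counterfactual value** $v_i(I,\sigma)$ sums, over the histories in $I$, the expected utility from that history times the probability that chance and the opponents play to it. Write $\sigma_{(I\to a)}$ for $\sigma$ altered to take $a$ at $I$.

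CFR maintains the **counterfactual regrets**
$$R^T(I,a)=\sum_{t=1}^T r^t(I,a),\qquad r^t(I,a)=v_i(I,\sigma^t_{(I\to a)})-v_i(I,\sigma^t).$$
All players update simultaneously by **regret matching** (Hart and Mas-Colell 2000). That is, $\sigma^{T+1}(I,\cdot)$ is proportional to the positive part $R^{T,+}(I,\cdot)$, and is uniform if that vector is zero. In particular, $\sigma^1$ is uniform. At each $I$, the vector $r^{T+1}$ is orthogonal to $R^{T,+}$, which gives the standard bounds
$$\|R^{T+1,+}\|_2^2\le\|R^{T,+}\|_2^2+\|r^{T+1}\|_2^2,\qquad R^T(I,a)\le\sqrt{|A(I)|\,T}.\tag{1}$$

For $p\ge1$, the **average strategy** $\bar\sigma_i^{T,p}(I,a)$ is proportional to $\sum_{t\le T}t^{p-1}\pi_i^{\sigma^t}(I)\sigma_i^t(I,a)$. For every opponent profile, it satisfies
$$u_i(\bar\sigma_i^{T,p},\sigma_{-i})=\frac{\sum_{t\le T}t^{p-1}u_i(\sigma_i^t,\sigma_{-i})}{\sum_{t\le T}t^{p-1}}.\tag{2}$$
The usual output is $\bar\sigma_i^T=\bar\sigma_i^{T,1}$, while $p=2$ and $p=3$ give linear and quadratic averaging. We identify iteration $t$ with the interval $(t-1,t]$. The weights in (2) are then within $o(1)$, in total variation, of the density $pt^{p-1}/T^p$ on $(0,T]$.

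A pure strategy is **sampled** from $\sigma_i$ by drawing an action independently at each information set. Playing the sampled strategy is equivalent to playing $\sigma_i$.

## 3 Theoretical Analysis

We measure domination by the gain that a player can guarantee by switching strategies.

**Definition 1** *A strategy $\sigma_i'$ **dominates $\sigma_i$ by $d$** if $u_i(\sigma_i',\sigma_{-i})\ge u_i(\sigma_i,\sigma_{-i})+d$ for all $\sigma_{-i}$. The **domination margin** $D(\sigma_i)$ is the largest $d$ for which such a $\sigma_i'$ exists.*

Thus $\sigma_i$ is strictly dominated exactly when $D(\sigma_i)>0$. Our first result is that one pure strategy can dominate every late output of CFR:

**Theorem 1** *Let $p\ge1$, $\alpha=p/(p+1)$, and $\varepsilon>0$. There exist a two-player game, a pure strategy $\sigma_1^*$, and an integer $T_0$ such that for all $T\ge T_0$ and all $\sigma_2$,*
$$u_1(\sigma_1^*,\sigma_2)\ge1-\alpha^{p+1}-\varepsilon,\qquad u_1(\bar\sigma_1^{T,p},\sigma_2)\le1-\alpha^p+\varepsilon.$$
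*For each such $T$, with probability at least $1-\varepsilon$, a pure strategy sampled from $\bar\sigma_1^{T,p}$ also satisfies the second inequality for all $\sigma_2$.*

For the usual output, the two bounds are $3/4-\varepsilon$ and $1/2+\varepsilon$. In general, their difference approaches
$$c_p=\frac{p^p}{(p+1)^{p+1}}.$$

An unlucky stopping time can be worse. Let $m\approx0.3222$ be the real root of $m^3+3m=1$. Equivalently, $3m^2=(1-m)^3$.

**Theorem 2** *For every $\varepsilon>0$, there exist a two-player game and a pure strategy $\sigma_1^*$ such that the following holds for infinitely many $T$. The strategy $\sigma_1^*$ dominates $\bar\sigma_1^T$ by $m-\varepsilon$, and with probability at least $1-\varepsilon$ it dominates a pure strategy sampled from $\bar\sigma_1^T$ by $m-\varepsilon$.*

Finally, neither constant can be increased, and the usual output must oscillate in any such example:

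**Theorem 3** *Consider player $i$ in a game with any number of players, and let $C=\sum_I\sqrt{|A(I)|}$, summed over that player's information sets. Then:*

*(a) $D(\bar\sigma_i^T)\le m+2(C+1)/\sqrt T$ for all $T\ge1$;*

*(b) $\liminf_{T\to\infty}D(\bar\sigma_i^{T,p})\le c_p$ for all $p\ge1$;*

*(c) if $\bar\sigma_i^T$ converges, then its limit is not strictly dominated.*

We prove Theorem 3 first, since its proof indicates what the examples must look like.

### 3.1 Upper Bounds

CFR's current strategy is nearly a best response to past play. Viossat and Zapechelnyuk (2013, Lemma 1) observed this for normal-form games, and the usual regret decomposition carries it to the extensive form.

**Lemma 1** *At each information set, once some regret is positive, some regret is positive at all later times. Until then, all regrets there are zero. Moreover, for all $t$ and $\sigma_i'$,*
$$\sum_{s=1}^t\left[u_i(\sigma_i',\sigma_{-i}^s)-u_i(\sigma_i^{t+1},\sigma_{-i}^s)\right]\le C\sqrt t.$$

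**Proof.** Orthogonality gives $\langle R^{t+1},R^{t,+}\rangle=\|R^{t,+}\|_2^2$, which proves the first claim. Until a regret is positive, play at $I$ is uniform, so the regrets sum to zero and must all be zero. In either case,
$$\sum_a\sigma^{t+1}(I,a)R^t(I,a)\ge0.$$

Replace $\sigma_i^s$ by $\sigma_i'$ one information set at a time, ancestors first, and sum the changes in utility over $s$. This gives
$$\sum_{s=1}^t\left[u_i(\sigma_i',\sigma_{-i}^s)-u_i(\sigma^s)\right]=\sum_I\pi_i^{\sigma'}(I)\sum_a\sigma_i'(I,a)R^t(I,a).$$
The right side is at most $C\sqrt t$ by (1), and it is nonnegative when $\sigma_i'=\sigma_i^{t+1}$. Subtracting proves the lemma. ∎

**Proof of Theorem 3.** For real $s,t>0$, define the loss $K$ and the best cumulative loss $V$ by
$$K(t,s)=1-u_i(\sigma_i^{\lceil t\rceil},\sigma_{-i}^{\lceil s\rceil}),\qquad V(t)=\min_{\sigma_i'}\int_0^t\left(1-u_i(\sigma_i',\sigma_{-i}^{\lceil s\rceil})\right)ds.$$
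Lemma 1 implies
$$\int_0^tK(t,s)\,ds\le V(t)+C\sqrt t+1.\tag{3}$$

(a) Let $\sigma_i'$ dominate $\bar\sigma_i^T$ by $d=D(\bar\sigma_i^T)\in[0,1]$. For $s\in(0,1]$, put
$$h(s)=1-u_i(\sigma_i',\sigma_{-i}^{\lceil sT\rceil}),\qquad e(s)=\int_s^1K(tT,sT)\,dt.$$
Domination and (2) give $h(s)+d\le\int_0^1K(tT,sT)\,dt\le s+e(s)$. Hence $e(s)-h(s)\ge d-s$.

Let $\eta=(C+1)/\sqrt T$. By (3), $\int_0^tK(tT,sT)\,ds\le\int_0^th(s)\,ds+\eta$ for $t\in(0,1]$. Integrating over $t$ yields
$$\int_0^1\left[e(s)-(1-s)h(s)\right]ds\le\eta.$$
Since $e,h\ge0$, the integrand is at least $e-h$, and it is also at least $(1-s)(e-h)$. We use the first bound for $s\le d$ and the second for $s>d$:
$$\eta\ge\int_0^d(d-s)\,ds+\int_d^1(1-s)(d-s)\,ds=\frac{d^3+3d-1}{6}.$$
The cubic vanishes at $m$ and has derivative at least $3$, so $d\le m+2\eta$.

(b) Let $\alpha=p/(p+1)$ and $\bar V=\limsup_{t\to\infty}V(t)/t$. By (3) and $0\le K\le1$, uniformly for $t\le T$,
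$$\int_0^{\alpha T}K(t,s)\,ds\le\bar Vt+(\alpha T-t)^++o(T).$$
Average over $t$ with density $pt^{p-1}/T^p$. By (2), the cumulative loss of $\bar\sigma_i^{T,p}$ against the opponents' play on $(0,\alpha T]$ is at most
$$\bar V\alpha T+\frac{\alpha^{p+1}T}{p+1}+o(T).$$
This loss is also at least $V(\alpha T)+\alpha T\,D(\bar\sigma_i^{T,p})$. Therefore
$$D(\bar\sigma_i^{T,p})\le c_p+\bar V-\frac{V(\alpha T)}{\alpha T}+o(1).$$
As $V$ is 1-Lipschitz, $V(\alpha T)/(\alpha T)\to\bar V$ along some sequence of integers $T$. This proves (b).

(c) Let the limit be $\sigma_i^\infty$, and fix $\theta>0$. By Lemma 1, each $\sigma_i^t$ with $T<t\le(1+\theta)T$ has cumulative loss at most $V(T)+\theta T+O(\sqrt T)$ against the first $T$ opponent profiles. By (2), the mean utility of these strategies converges to that of $\sigma_i^\infty$, uniformly over opponent profiles. Thus $D(\sigma_i^\infty)\le\theta$ for every $\theta>0$. ∎

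### 3.2 A Clock

Our examples need an opponent who follows a known schedule while running CFR. Fix $q>1$ and $N\ge4$. For $k\in\mathbb Z$, **phase** $k$ is the interval $J_k=[q^k,q^{k+1})$, which has length $\lambda_k=(q-1)q^k$. The **schedule** is $y(t)=k\bmod N$ for $t\in J_k$. Actions are indexed modulo $N$, whereas $J_k$ and $\lambda_k$ are indexed by integers.

Define $\beta\in(0,1)$ by $(1-\beta)/\beta=\sum_{\ell=1}^{N-2}q^{-\ell}$, so that
$$(1-\beta)\lambda_k=\beta\sum_{j=k-N+2}^{k-1}\lambda_j.\tag{4}$$
For $a,j\in\mathbb Z_N$, let $B(a,j)$ be $\beta$ if $a=j$, $1$ if $a=j+1$, and $0$ otherwise.

In a symmetric matrix game, two players using regret matching generate the same sequence $x^1,x^2,\ldots$. With two extra actions, we can make this sequence follow the schedule.

**Lemma 2** *For every $\eta>0$, there exist $\tau>0$ and an extension of $B$ to a real square matrix on $\mathbb Z_N\cup\{\dagger,\ddagger\}$ such that regret matching in the resulting symmetric game satisfies*
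$$\limsup_{T\to\infty}\frac1T\int_0^T\left[1-x^{\lceil t\rceil}\big(y(t/\tau)\big)\right]dt\le\eta.$$

**Proof.** *Initialization.* We first show that the extra actions can load any regrets $\rho_j<0$, $j\in\mathbb Z_N\setminus\{0\}$, in two iterations. Let rows $\dagger$ and $\ddagger$ be zero in the columns $\mathbb Z_N$. Choose column $\dagger$ so that
$$\frac{B(a,0)+B(a,\dagger)}2=1,\,-1,\,0,\,\rho_j\quad\text{for }a=0,\,\dagger,\,\ddagger,\,j\text{ respectively}.$$
Then choose column $\ddagger$ so that the corresponding row means are $1,1,-2,0$.

The row means sum to zero, so they equal $R^1$. Thus $x^2$ mixes equally between $0$ and $\dagger$, and the entries of $R^2$ are $2,0,-2,\rho_j$. From then on only actions in $\mathbb Z_N$ are played, because such play cannot increase the regrets of $\dagger$ and $\ddagger$, and some regret stays positive. Applying (1) to the coordinates in $\mathbb Z_N$ gives $\|R^{t,+}\|_2^2\le4+N(t-2)\le Nt$. Setting $E_k=\sqrt{2N\tau q^{k+1}}$, we obtain:

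(P) If $2\le t\le2\tau q^{k+1}$, then an action whose regret trails another by at least $E_k$ is not played on iteration $t+1$.

*Induction.* Below, implied constants depend only on $q$ and $N$, and $1\pm\theta$ denotes a number in $[1-\theta,1+\theta]$. We take $\tau$ large, so that $E_k/(\tau\lambda_k)=O((\tau q^k)^{-1/2})$ is small for all $k\ge0$. We construct times $t_k\le2\tau q^k$ and numbers $\theta_k\le1/2$ such that, at time $t_k$,
$$E_k\le R(k)-R(k-1)\le E_k+1,\tag{5}$$
$$R(j)-R(j-1)=(1\pm\theta_k)\beta\tau\lambda_j\qquad(k-N+2\le j\le k-1).\tag{6}$$
A suitable choice of the $\rho_j$ gives this for $k=0$, with $t_0=2$ and $\theta_0=0$.

Suppose it holds for $k$. Action $k$ then leads all others by at least $E_k$. Since $k+1\equiv k-N+1$, equations (4)–(6) give
$$R(k)-R(k+1)=(1\pm\theta_k)(1-\beta)\tau\lambda_k+O(E_k).$$
By (P), only $k$ is played until this difference falls below $E_k$. Each such iteration reduces the difference by $1-\beta$ and increases the lead of $k$ over every other action by $\beta$. This first stage therefore lasts
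$$W=(1\pm\theta_k)\tau\lambda_k+O(E_k)$$
iterations.

Regret differences change by at most $1$ per iteration. So for the next $\beta W-E_k$ iterations, as long as (P) applies, only $k$ and $k+1$ are played. Each of these iterations increases $R(k+1)-R(k)$ by
$$(1-\beta)x(k)+\beta x(k+1)\ge\min\{\beta,1-\beta\}.$$
After $O(E_k)$ iterations, which is fewer than $\beta W-E_k$, this difference enters $[E_{k+1},E_{k+1}+1]$. Call that time $t_{k+1}$. The two stages together take at most $2\tau\lambda_k$ iterations, so $t_{k+1}\le2\tau q^{k+1}$ and (P) applies throughout both.

At time $t_{k+1}$, we have $R(k)-R(k-1)=\beta W+O(E_k)$. The differences in (6) with $j\ge k-N+3$ are unchanged by the first stage and change by $O(E_k)$ in the second. Hence (5) and (6) hold for $k+1$, with
$$\theta_{k+1}=\theta_k+O((\tau q^k)^{-1/2}).$$
These increments sum to $O(\tau^{-1/2})$, so $\theta_{k+1}\le1/2$. This completes the induction.

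Summing the stage lengths gives $t_k=\tau q^k+O(\tau^{1/2}q^k+\tau)$. Thus action $k$ has probability one throughout $\tau J_k$, except on a set of measure $O(\tau^{1/2}q^k+\tau)$. The exceptional times up to $T$ have measure $O(\tau^{-1/2}T+\tau\log T)$, and the lemma follows for large $\tau$. ∎

### 3.3 From Loss Tables to Games

We now let player 1 face the clock with other payoffs. A **table** specifies a loss $L(k,j)\in[0,1]$ for each action $k\in\mathbb Z_N$ against each clock action $j\in\mathbb Z_N$. It also specifies losses $h(j)\in[0,1]$ for one further action, called *safe*. The table is **admissible** if, for all $k$, we have $L(k,k)=0$ and
$$\sum_{j=k-\ell}^{k-1}\lambda_j\big(L(k,j)-h(j)\big)\le0\qquad(1\le\ell\le N-1).\tag{7}$$
In other words, when phase $k$ begins, action $k$ has done at least as well as *safe* over every recent window.

If player 1 follows the schedule, then the loss of the average strategy against $j$ is
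$$\Lambda_j(T)=T^{-p}\int_0^TL(y(t),j)\,pt^{p-1}\,dt.$$
This function is continuous and satisfies $\Lambda_j(q^NT)=\Lambda_j(T)$.

**Lemma 3** *Fix an admissible table, $p\ge1$, and $\varepsilon\in(0,1)$. There exist a two-player game, a pure strategy $\sigma_1^*$, a number $\tau>0$, and a label $j(b)\in\mathbb Z_N$ for each pure strategy $b$ of player 2, such that for all large $T$ and all $b$,*
$$u_1(\sigma_1^*,b)\ge1-h(j(b))-\varepsilon,\qquad u_1(\bar\sigma_1^{T,p},b)\le1-\Lambda_{j(b)}(T/\tau)+\varepsilon.$$
*For each such $T$, with probability at least $1-\varepsilon$, a pure strategy sampled from $\bar\sigma_1^{T,p}$ satisfies the second inequality for all $b$.*

**Proof.** *Step 1: making the scheduled action a best response.* For each $k$, raise $L(k,k)$ to $h(k)$. Then raise $L(k,k-N+1),\ldots,L(k,k-1)$ continuously to $1$, one after another, stopping when the sum in (7) with $\ell=N-1$ is zero. This must happen, since $h\le1$. Call the result $L'\ge L$.

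Inequality (7) still holds for $L'$. A sum containing no raised entry is unchanged. Any other sum is the negative of the sum over the omitted entries, and all of those have $L'=1\ge h$.

Let $G_k(t)=\int_0^t[L'(k,y(s))-h(y(s))]\,ds$. Then $G_k(q^Nt)=q^NG_k(t)$. The integral over $[q^{k-N},q^k]$ is zero, so $G_k(q^k)=q^{-N}G_k(q^k)$, and hence $G_k(q^k)=0$. It follows that $G_k$ vanishes on $J_k$. By (7), it is nonnegative at every phase boundary, and therefore everywhere. So throughout $J_k$, action $k$ has the least cumulative loss of any action, including *safe*.

*Step 2: breaking ties.* Let $S_a(t)=\int_0^tB(a,y(s))\,ds$ and $c=1/(1-q^{-N})$. By time $q^k$, the schedule has spent $c\lambda_j$ on action $j$, for $k-N\le j\le k-1$. Therefore
$$S_j(q^k)=c(\lambda_{j-1}+\beta\lambda_j)\quad(k-N<j<k),\qquad S_k(q^k)=c(\lambda_{k-1}+\beta\lambda_{k-N}).$$
The first expression is strictly increasing in $j$. Subtracting (4) at $k-2$ from (4) at $k-1$ shows that $S_k(q^k)=S_{k-1}(q^k)$. Thus the maximizers of $S_a(q^k)$ are exactly $k-1$ and $k$. By linearity within phases, $k$ is the only maximizer in the interior of $J_k$.

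Put $\delta=\varepsilon/4$ and define
$$U(a,j)=(1-\delta)(1-L'(a,j))+\delta B(a,j),\qquad U(\mathit{safe},j)=(1-\delta)(1-h(j)).$$
For $t$ in the interior of any phase, $y(t)$ is the unique maximizer of $\int_0^tU(a,y(s))\,ds$.

*Step 3: the game.* Take the matrix from Lemma 2, with $\eta$ chosen below. Map its entries into $[0,1]$ by a positive affine transformation, and call the result $\tilde B$. Label the actions by $j(b)=b$ for $b\in\mathbb Z_N$ and $j(\dagger)=j(\ddagger)=0$.

Chance deals player 1 a private card uniformly from $\{0,\ldots,n\}$, and player 1 chooses an action $a$. Player 2 observes nothing and chooses $b\in\mathbb Z_N\cup\{\dagger,\ddagger\}$.

- With card $0$, player 1 has the same actions as player 2, and the utilities are $(\tilde B(a,b),\tilde B(b,a))$.
- With any other card, $a\in\mathbb Z_N\cup\{\mathit{safe}\}$, and the utilities are $(U(a,j(b)),0)$.

Regret matching is unaffected by positive affine changes of payoffs. So under CFR, player 2 plays the sequence $x^t$ of Lemma 2, as does player 1 with card $0$. With every other card, player 1 plays a common sequence $\hat x^t$, given by regret matching with payoffs $U$ against $x^t$. Neither sequence depends on $n$.

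*Step 4: CFR follows the schedule.* Let $X_\gamma$ be the set of $t>0$ at which $y(t)$ leads every other action by more than $\gamma t$ in $\int_0^tU(a,y(s))\,ds$. This set is invariant under multiplication by $q^N$. By Step 2, the measure of $[1,q^N)\setminus X_\gamma$ tends to zero as $\gamma\to0$. We can therefore fix $\gamma>0$ so that $(0,T]\setminus X_\gamma$ has measure at most $\delta T/(2p)$ for all $T$. Choose $\eta=\gamma/3$.

Consider the difference in cumulative payoff between any two actions after $\lceil t\rceil-1$ iterations. By Lemma 2, it is within $2\eta t+o(t)$ of the same difference against the schedule $y(\cdot/\tau)$ on $(0,t]$. So if $t/\tau\in X_\gamma$, action $y(t/\tau)$ leads by at least $\gamma t/3-o(t)$. For large $t$, (1) and Lemma 1 then force $\hat x^{\lceil t\rceil}$ to play this action alone.

The averaging density is at most $p/T$, so for large $T$ the remaining times carry weight at most $\delta$. Also, $U(a,j)\le1-L(a,j)+\delta$ for $a\in\mathbb Z_N$. Hence, with any card other than $0$, the average strategy earns at most $1-\Lambda_{j(b)}(T/\tau)+2\delta$ against $b$.

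Let $\sigma_1^*$ play *safe* with these cards, which earns at least $1-h(j(b))-\delta$, and play any fixed action with card $0$. Choose $n$ so that $1/(n+1)\le\delta$ and $Ne^{-2n\delta^2}\le\varepsilon$. Card $0$ then affects utilities by at most $\delta$, which proves both inequalities.

Finally, a sampled strategy takes independent actions with cards $1,\ldots,n$. By Hoeffding's inequality, its mean payoff over these cards against a given label exceeds its expectation by more than $\delta$ with probability at most $e^{-2n\delta^2}$. A union bound over the $N$ labels completes the proof. ∎

### 3.4 The Two Examples

In the first table, an action loses nothing against recent clock actions, loses a fixed amount against older ones, and loses everything against those that come next.

**Proof of Theorem 1.** Let $\mu=\alpha^p$. For a large integer $M$, put $q=\alpha^{-1/M}$ and $N=2M^2+1$, and define
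$$L(k,k-\ell)=\begin{cases}0&0\le\ell\le M,\\ \mu&M<\ell\le M^2,\\ 1&M^2<\ell\le2M^2,\end{cases}\qquad h(j)=\alpha\mu+\alpha^M.$$

The weights $\lambda_{k-\ell}$ are proportional to $q^{-\ell}$, and the losses are nondecreasing in $\ell$. The weighted mean loss over any window in (7) is therefore at most the mean over the longest window. That mean is at most $\mu q^{-M}+q^{-M^2}=h(j)$, so the table is admissible.

Now fix a column and a time $T$. For each integer $j$ representing the column, $L(y(t),j)$ equals $1$ in phases $j-M^2,\ldots,j-1$ and equals $0$ in phases $j,\ldots,j+M$. Call these phases together the block of $j$. Outside all such blocks, the loss is $\mu$.

Consider the integral of $(L(y(t),j)-\mu)\,pt^{p-1}$ over the part of one block that precedes $T$. It is nonnegative if $q^j>T$. Otherwise, using $\mu q^{Mp}=1$, it is at least
$$q^{jp}\left[(1-\mu)(1-\alpha^{Mp})-\mu(q^{(M+1)p}-1)\right]\ge-q^{jp}\left(q^p-1+\alpha^{Mp}\right).$$
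Summing over the representatives with $q^j\le T$ gives
$$\Lambda_j(T)\ge\mu-\frac{q^p-1+\alpha^{Mp}}{1-q^{-Np}}\qquad\text{for all }j\text{ and }T.$$
As $M\to\infty$, the right side tends to $\alpha^p$ and $h(j)$ tends to $\alpha^{p+1}$. The theorem follows from Lemma 3. ∎

For the second table, we make each inequality in the proof of Theorem 3(a) tight. This calls for $h(s)=(s-m)^+$ and $e(s)=(m-s)^+$. The main task is to achieve this with losses no larger than $1$.

**Proof of Theorem 2.** On $[0,1]^2$, define
$$f(\xi,\omega)=\xi^2\omega\left(5\xi^2+\tfrac92\omega-\tfrac{15}2\xi^2\omega\right).$$
Direct integration gives $\int_0^1f\,d\omega=\frac32\xi^2$ and $\int_0^1f\,d\xi=\omega$.

We claim that $0\le f\le25/12$. The bracket is affine in each of $\xi^2$ and $\omega$, with corner values $0,5,\frac92,2$, so $f\ge0$. When the product $\xi^2\omega>0$ is held fixed, $f$ is convex in $\xi^2$. Its maximum is therefore attained where $\xi=1$ or $\omega=1$. On these edges,
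$$f(1,\omega)=\omega(5-3\omega)\le\tfrac{25}{12},\qquad f(\xi,1)=\tfrac12\xi^2(9-5\xi^2)\le\tfrac{81}{40},$$
which proves the claim.

For $0\le s<m<t\le1$, put
$$g(t,s)=\frac m{1-m}\,f\!\left(\frac{t-m}{1-m},\frac{m-s}m\right),$$
and put $g=0$ elsewhere on $[0,1]^2$. Since $m<12/37$, we have $0\le g\le1$. Since $f(0,\omega)=0$, the function $g$ is Lipschitz in $t$, uniformly in $s$. Using $3m^2=(1-m)^3$, we obtain
$$\int_0^1g(t,s)\,ds=\int_0^t(s-m)^+\,ds,\qquad\int_0^1g(t,s)\,dt=(m-s)^+.\tag{8}$$

Take a small $\delta>0$, let $q=1+\delta$, and choose $N\ge4$ with $q^{-N}\le\delta^2/2$. Represent the actions by $-N,\ldots,-1$, so that their phases partition $[q^{-N},1)$. Write $\langle\cdot\rangle_j$ for the mean over $s\in J_j$, and define
$$h(j)=\langle(s-m)^+\rangle_j+\delta,\qquad L(k,j)=\begin{cases}0&q^k<\delta\text{ or }j=k,\\ \langle g(q^k,s)\rangle_j&q^k\ge\delta\text{ and }j<k,\\ 1&q^k\ge\delta\text{ and }j>k.\end{cases}$$

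*Admissibility.* Rows with $q^k<\delta$ satisfy (7) trivially, so let $t=q^k\ge\delta$. The function $g(t,\cdot)$ vanishes above $m$, while $(s-m)^+$ vanishes below $m$. By (8),
$$\int_{s_0}^t\left[g(t,s)-(s-m)^+\right]ds\le0\qquad(0\le s_0\le t).$$
Thus a sum in (7) with $k-\ell\ge-N$ is at most $-\delta(t-q^{k-\ell})$. A longer sum adds phases of total length at most $q^{-N}$, so it is at most $-\delta(\delta-q^{-N})+q^{-N}\le0$.

*The margin.* Let $K^*(t,s)=\mathbf 1[s>t]+g(t,s)$, which lies in $[0,1]$. By (8),
$$\int_0^1K^*(t,s)\,dt=s+(m-s)^+=m+(s-m)^+.$$
For $t\in[q\delta,1)\setminus J_j$, the Lipschitz property gives $L(y(t),j)\ge\langle K^*(t,s)\rangle_j-O(\delta)$, with an absolute implied constant. The remaining $t\in(0,1)$ have measure $O(\delta)$. Hence, for $p=1$ and all $j$,
$$\Lambda_j(1)\ge h(j)+m-O(\delta).$$

Apply Lemma 3 and take $T=\lceil\tau q^{Nk}\rceil$ with $k\to\infty$. By periodicity and continuity, $\Lambda_j(T/\tau)\to\Lambda_j(1)$. Choosing $\delta$ and the error in Lemma 3 small enough proves the theorem. ∎

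## 4 Discussion

We have shown that CFR's guarantee against dominated actions does not extend to dominated strategies, and that the worst-case margins are $1/4$ at all large times and $m$ infinitely often. The failure comes from averaging. Lemma 1 gives $D(\sigma_i^{T+1})\le C/\sqrt T$ for the current strategy. In the game of Theorem 1 with $p=1$, low regret implies that player 1 earns at least $3/4-\varepsilon-o(1)$ per iteration during the run, yet the strategy returned cannot earn more than $1/2+\varepsilon$ against anyone. This supports Gibson's suggestion of playing the current strategy outside two-player zero-sum games. Polynomial averaging weights reduce the persistent margin, to $4/27$ for linear weights and $27/256$ for quadratic weights, but no fixed power removes it.

Our games are large and specially designed, so they do not show that such margins arise in poker. The clock relies on simultaneous updates, and we make no claim about alternating, sampled, or discounted variants of CFR. It remains open how the worst margin depends on the size of the game, and what replaces $m$ when $p>1$.

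## References

Conitzer, V. 2009. Approximation guarantees for fictitious play. In *47th Annual Allerton Conference on Communication, Control, and Computing*.

Ganzfried, S. 2019. Mistakes in games. arXiv:1910.00225.

Gibson, R. n.d. Counterfactual regret minimization and domination in extensive-form games. Short paper, University of Alberta.

Gibson, R. 2013. Regret minimization in non-zero-sum games with applications to building champion multiplayer computer poker agents. arXiv:1305.0034.

Goldberg, P. W.; Savani, R.; Sørensen, T. B.; and Ventre, C. 2013. On the approximation performance of fictitious play in finite games. *International Journal of Game Theory* **42**. arXiv:1103.1040.

Hart, S., and Mas-Colell, A. 2000. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* **68**:1127–1150.

Piliouras, G.; Gemp, I.; Liu, S.; and Marris, L. 2026. Paradoxes of game theoretic equilibria and price of anarchy. arXiv:2607.11752.

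Shapley, L. S. 1964. Some topics in two-person games. In *Advances in Game Theory*. Princeton University Press.

Viossat, Y., and Zapechelnyuk, A. 2013. No-regret dynamics and fictitious play. *Journal of Economic Theory* **148**. arXiv:1207.0660.

Zinkevich, M.; Johanson, M.; Bowling, M.; and Piccione, C. 2008. Regret minimization in games with incomplete information. In *Advances in Neural Information Processing Systems 20 (NIPS)*, 905–912.
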